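\documentclass{amsart}
\usepackage[text={450pt,700pt},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\epl}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\hA}{\widehat{A}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{assumption}[lemma]{Assumptions}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Moment thresholds for SGDCT with filtered data]{Sharp moment thresholds for stochastic gradient descent \\ with filtered data in multiscale diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the stochastic gradient descent in continuous time with exponentially filtered data, which Hirsch and Zanoni introduced to learn the homogenized drift of a multiscale Langevin equation. They proved mean square convergence for one parameter on the torus, and suggested that the result extends to the whole space and to several basis functions. We determine when it does, for polynomial potentials on the real line with a periodic perturbation, a basis made of the first $N$ monomials, learning rate $\gamma/(\beta+t)$, and filter width $\epl^\xi$, where $\epl$ is the multiscale parameter and $\xi\in(0,2)$. Let the drift have degree $n\ge3$ and let $N>n$. The estimator always converges almost surely, but its moments depend on the parity of $N$. If $N$ is odd, it converges in $L^q$ for every finite $q$. If $N=n+1$, it converges in $L^q$ if and only if $q\gamma/\beta$ does not exceed an explicit constant. If $N>n+1$ is even, it has no finite moment of positive order at any positive time, and this last statement holds for every filter width.
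\end{abstract}

\subjclass{60H10, 60J60, 62F12, 62L20, 62M05}
\keywords{Filtered data, heavy tails, homogenization, multiscale diffusions, stochastic gradient descent in continuous time.}

\maketitle

\section{Introduction}

A particle diffusing in a rapidly oscillating potential is described at large scales by a homogenized stochastic differential equation (SDE) \cite{PaS08}. Fitting this equation to a trajectory of the particle is a misspecified problem, and the maximum likelihood estimator converges to the wrong drift \cite{PaS07}. One remedy is to replace one occurrence of the trajectory in the estimator by a filtered version of it \cite{AGP23,GaZ23}. Hirsch and Zanoni \cite{HiZ24} combined this idea with the stochastic gradient descent in continuous time (SGDCT) of \cite{SiS17}. The result is an online method which learns the coefficients of the homogenized drift in a given basis. When nothing is known about the potential, they recommend monomials.

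Their main result \cite[Theorem 4.2]{HiZ24} is asymptotic unbiasedness in $L^2$, for a single coefficient and a process on the torus. In \cite[Remark 4.3]{HiZ24} they suggest that both restrictions can be lifted. For SDEs driven by colored noise, the $L^2$ theory of the same estimator is also confined to the torus, and is also expected to extend to the whole space \cite[Remark 3.19]{PRZ24}. This is natural, since without filter SGDCT converges in every $L^q$ on the whole space, for strongly convex objectives and coefficients of polynomial growth \cite[Theorem 2.7]{SiS20}.

In discrete time it is known that the moments of stochastic gradient iterates are delicate. Constant step sizes can produce stationary laws with heavy tails \cite{GSZ21,HoM21}, and with dependent data even laws with no finite moments \cite{LiW26}. The closest general result we know of is \cite{DMN21}, on linear stochastic approximation with unbounded Markovian noise. It gives moment bounds for small steps when the coefficients grow more slowly than the logarithm of a Lyapunov function, and a counterexample for a chain which is not geometrically ergodic. In our setting the data are geometrically ergodic with light tails, the learning rate decreases, and time is not discretized. Any loss of moments is therefore caused by the filter.

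The main contribution of this work is a necessary and sufficient condition for the $L^q$ convergence of the estimator of \cite{HiZ24} on the real line. We consider a polynomial slow-scale drift with leading term $-\alpha x^n$, a periodic fast-scale potential, diffusion coefficient $\sigma$, learning rate $\gamma/(\beta+t)$, and the exponential filter of width $\epl^\xi$ with $\xi\in(0,2)$. For $n\ge3$ and the basis $1,x,\dots,x^{N-1}$ with $N>n$, the answer is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
Size of the basis & Asymptotic unbiasedness in $L^q$, $1\le q<\infty$ \\ \hline
$N$ odd & always \\
$N=n+1$ & if and only if $q\gamma/\beta\le\kappa_n\alpha^2/(4\sigma)$ \\
$N$ even, $N>n+1$ & never, and all moments of positive order are infinite
\end{tabular}
\end{center}
The constant $\kappa_n$ is explicit, and $\kappa_3\simeq12.998$. The threshold in the second row also applies to the scalar estimator analyzed in \cite{HiZ24}. Hence compactness cannot be removed from their theorem, even for the potential $x^4/4$, unless a new condition is placed on the learning rate. We also treat $n=1$, and we obtain upper and lower bounds on the threshold for every fixed filter width.

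\vspace{2ex}
\textit{Outline.} Section \ref{sec:setting} describes the model and Section \ref{sec:method} the estimator. The main results are stated and proved in Section \ref{sec:analysis}. In Section \ref{sec:examples} we evaluate them on some test cases, and Section \ref{sec:conclusion} lists the questions that remain open.

\section{Problem setting} \label{sec:setting}

We observe the solution of the one-dimensional SDE
\begin{equation} \label{eq:multiscale}
\dd X^\epl_t=-\V'(X^\epl_t)\dd t+\sqrt{2\sigma}\dd W_t,\qquad \V(x)=\alpha v(x)+p\Big(\frac x\epl\Big),\qquad X_0^\epl=x_0\in\R,
\end{equation}
where $\alpha,\sigma,\epl>0$ and $W$ is a standard Brownian motion with filtration $(\mathcal F_t)$. The drift is sought in the span of the components of $U=(u_1,\dots,u_N)^\top$. The following conditions are in force throughout.

\begin{assumption} \label{as:main}
The potentials and the basis satisfy:
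\begin{enumerate}
\item $v'$ is a monic polynomial of odd degree $n$;
\item $p\in\mathcal C^\infty(\R)$ is periodic;
\item $u_1,\dots,u_N$ are linearly independent real polynomials whose span contains $v'$.
\end{enumerate}
\end{assumption}

We denote by $m\ge n$ the largest degree in the basis, and by $\ell\in\R^N\setminus\{0\}$ the coefficient of $x^m$ in $U(x)$. The \emph{monomial basis} is $U(x)=(1,x,\dots,x^m)^\top$, for which $N=m+1$ and $|\ell|=1$. The scalar case of \cite[Section 4]{HiZ24} is $U=v'$, for which $m=n$ and $\ell=1$.

As $\epl\to0$, the process $X^\epl$ converges in law in $\mathcal C^0([0,T])$ to the solution of
\begin{equation} \label{eq:homogenized}
\dd X^0_t=-K\alpha v'(X^0_t)\dd t+\sqrt{2K\sigma}\dd W_t,\qquad K=\langle e^{p/\sigma}\rangle^{-1}\langle e^{-p/\sigma}\rangle^{-1},
\end{equation}
where $\langle\cdot\rangle$ is the average over a period \cite{PaS07,PaS08}. The unknown is the vector $A\in\R^N$ such that $A^\top U=K\alpha v'$.

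We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\|\cdot\|_r$ for the norm of $L^r(\Prob)$, and $a_-=\max(-a,0)$. The constants $C,c>0$ may change from line to line. Except in Lemma \ref{lem:bias}, they may depend on all the parameters of the model and of the estimator. From now on we omit the superscript $\epl$ from the processes.

\section{Methodology} \label{sec:method}

\subsection{SGDCT with filtered data}

Given $\delta>0$, the filtered version of a path $x$ is
\begin{equation} \label{eq:filter}
z_t=\frac1\delta\int_0^te^{-(t-s)/\delta}x_s\dd s,\qquad\text{so that}\qquad \delta z_t'=x_t-z_t,\quad z_0=0.
\end{equation}
Let $Z$ be the filtered version of $X$. The estimator of \cite{HiZ24} solves
\begin{equation} \label{eq:estimator}
\dd\hA_t=-\eta_tH_t\hA_t\dd t-\eta_tU(Z_t)\dd X_t,\qquad H_t=U(Z_t)U(X_t)^\top,\qquad \eta_t=\frac\gamma{\beta+t},
\end{equation}
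with $\gamma,\beta>0$ and an arbitrary deterministic $\hA_0\in\R^N$. We say that it is \emph{asymptotically unbiased in $L^q$} if
\[
\lim_{\epl\to0}\limsup_{T\to\infty}\E|\hA_T-A|^q=0.
\]

Set $w_t=\eta_tU(Z_t)$. Since $w$ is $\mathcal C^1$, the process $Y_t=\hA_t+w_tX_t$ solves the ordinary differential equation
\begin{equation} \label{eq:pathwise}
Y_t'=-w_tU(X_t)^\top(Y_t-w_tX_t)+w_t'X_t.
\end{equation}
Thus $\hA_T$ is a continuous function of the observed path, and we may evaluate it along any continuous path.

Let $(\bar X_t)_{t\in\R}$ be the stationary version of \eqref{eq:multiscale}, whose marginal law $\pi$ has density proportional to $e^{-\V/\sigma}$. Set $\bar X=\bar X_0$ and $\bar Z=\delta^{-1}\int_{-\infty}^0e^{s/\delta}\bar X_s\dd s$, and define
\begin{equation} \label{eq:mean}
M=\E[U(\bar Z)U(\bar X)^\top],\qquad A^\epl=M^{-1}\E[U(\bar Z)\V'(\bar X)],
\end{equation}
the latter when $M$ is invertible. We denote by $\lambda_M$ the smallest real part of an eigenvalue of $M$.

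\subsection{Loss of dissipativity}

Let $\Phi_{s,t}$ be the solution operator of $y'=-\eta_tH_ty$ from time $s$ to time $t$, and set
\[
\Psi(a,b)=\sup_{a\le s\le t\le b}|\Phi_{s,t}|.
\]
For $a\in\R^N$ let $J^a_t=\int_0^t(H_sa\dd s+U(Z_s)\dd X_s)$. The process $y_t=\hA_t-a+\eta_tJ_t^a$ satisfies $y'=-\eta Hy+(\eta'I+\eta^2H)J^a$, and therefore
\begin{equation} \label{eq:duhamel}
\hA_T-a=\Phi_{0,T}(\hA_0-a)-\eta_TJ^a_T+\int_0^T\Phi_{t,T}(\eta_t'I+\eta_t^2H_t)J^a_t\dd t.
\end{equation}

Without filter, $H_t$ is positive semidefinite and $\Psi=1$. With the filter, the only possibly nonzero eigenvalue of $H_t$ is $U(Z_t)^\top U(X_t)$, and this can be negative. Informally, suppose that the particle stays at a distance of order $R$ on one side of the origin, and then on the other. This has probability about $e^{-CR^{2n}}$. As $Z$ lags behind $X$, the two have opposite signs for a while, and for odd $m$ the estimator is amplified by about $e^{cR^{2m}}$. The next section makes this comparison precise.

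\section{Convergence analysis} \label{sec:analysis}

For $d>0$ define
\begin{equation} \label{eq:kappa}
\kappa(d)=\min_{u>0}\frac{u^{2n}+d(1+u)}{u^n},\qquad d_n=\frac{(2n)^{2n}}{(2n-1)^{2n-1}},\qquad\kappa_n=\kappa(d_n),
\end{equation}
and let
\begin{equation} \label{eq:qstar}
q_*=\frac{\kappa_n\alpha^2\beta}{4\sigma\gamma|\ell|^2},\qquad\Theta(\delta)=\inf_{s>0}\Big(1+\frac{s+\delta}\beta\Big)\big(1-e^{-s/\delta}\big)^{1-2n}.
\end{equation}
The choice $s=\sqrt\delta$ shows that $\Theta(\delta)\to1$ as $\delta\to0$. Our main result is the following. For the monomial basis its four cases are exhaustive.

\begin{theorem} \label{thm:main}
Under Assumptions \ref{as:main}, let $\delta=\epl^\xi$ with $\xi\in(0,2)$, let $\gamma,\beta>0$, and let $1\le q<\infty$. For small $\epl$ we have $\hA_T\to A^\epl$ a.s.\ as $T\to\infty$, and $A^\epl\to A$ as $\epl\to0$. Moreover:
\begin{enumerate}
\item[(i)] if $U$ is the monomial basis and $m$ is even, the estimator is asymptotically unbiased in $L^q$;
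\item[(ii)] if $m=n=1$, it is asymptotically unbiased in $L^q$;
\item[(iii)] if $m=n\ge3$, it is asymptotically unbiased in $L^q$ if and only if $q\le q_*$;
\item[(iv)] if $m>n$ is odd, it is not asymptotically unbiased in $L^q$.
\end{enumerate}
\end{theorem}

We deduce it from a result in which $\epl$ and $\delta$ are fixed and arbitrary.

\begin{theorem} \label{thm:fixed}
Under Assumptions \ref{as:main}, let $\epl,\delta,\gamma,\beta>0$.
\begin{enumerate}
\item[(a)] Let $1\le q<\infty$. Then $\E|\hA_T|^q<\infty$ for all $T$ in each of the following cases:
\begin{enumerate}
\item[(a1)] $U$ is the monomial basis and $m$ is even;
\item[(a2)] $m=n=1$ and $q<\beta/(\sigma\gamma|\ell|^2\delta^2)$;
\item[(a3)] $m=n\ge3$ and $q\le q_*$.
\end{enumerate}
\item[(b)] If $\lambda_M>0$, then $\hA_T\to A^\epl$ a.s. In cases (a1)--(a3) the convergence also holds in $L^q$, with rate $\mathcal O(T^{-1/2})$ if $\gamma\lambda_M>1/2$.
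\item[(c)] If $m=n\ge3$ and $q>\Theta(\delta)q_*$, then $\E|\hA_T|^q=\infty$ for all sufficiently large $T$.
\item[(d)] If $m>n$ is odd, then $\E|\hA_T|^q=\infty$ for all $q>0$ and all $T>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof of Theorem \ref{thm:fixed} uses only that $\V-\alpha v$ is smooth and bounded together with its first two derivatives. It therefore also covers the nonseparable fast-scale potentials of \cite[Assumptions 2.2]{HiZ24}.
\end{remark}

\begin{remark}
The threshold does not homogenize. Indeed, $q_*$ depends neither on $\epl$ nor on $p$, whereas for data from \eqref{eq:homogenized} it is replaced by $Kq_*$. Let $m=n\ge3$, fix $\delta$, and suppose that $q\ge1$ and $K\Theta(\delta)q_*<q\le q_*$. Then $\E|\hA_T|^q$ is finite for every $\epl$, by (a3). Yet for each large $T$ it tends to infinity as $\epl\to0$. This follows from (c) applied to \eqref{eq:homogenized}, the continuity of $\hA_T$ in the path, and the portmanteau theorem.
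\end{remark}

The proof has three parts. We first reduce convergence in $L^q$ to moment bounds for $\Psi$. We then establish these bounds, and finally we construct the trajectories which make the moments infinite.

\subsection{Preliminary results} \label{sec:preliminary}

We begin with the limit $\epl\to0$. For Lipschitz $v'$, results of this kind are contained in \cite[Theorems 3.12 and 3.18]{AGP23}. We give a short proof for polynomial drifts, based on the usual correctors.

\begin{lemma} \label{lem:bias}
There exist $\delta_0,c,C>0$, independent of $\epl$ and $\delta$, such that $\lambda_M\ge c$ and $|A^\epl-A|\le C\epl/\sqrt\delta$ whenever $\epl^2\le\delta\le\delta_0$.
\end{lemma}
\begin{proof}
Let $\epl^2\le\delta\le1$. The density of $\pi$ lies between two positive multiples of $e^{-\alpha v/\sigma}$, uniformly in $\epl$. Hence all moments of $\bar X$ are uniformly bounded, and so are those of $\bar Z$ by Jensen's inequality. For the same reason $\E[U(\bar X)U(\bar X)^\top]$ is uniformly positive definite.

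Let $\chi$ be a periodic function with $1+\chi'=e^{p/\sigma}/\langle e^{p/\sigma}\rangle$, so that $\sigma\chi''-p'\chi'=p'$. The function $1+\chi'-K$ has mean zero with respect to the weight $e^{-p/\sigma}$, so $\sigma\psi''-p'\psi'=1+\chi'-K$ has a smooth periodic solution $\psi$. Below, periodic functions are evaluated at the fast variable. It\^o's formula gives
\[
\dd\big(\bar X_t+\epl\chi\big)=(1+\chi')\big(-\alpha v'(\bar X_t)\dd t+\sqrt{2\sigma}\dd W_t\big).
\]
Thus $\|\bar X_0-\bar X_{-s}\|_2\le C(\epl+\sqrt s+s)$ for $s\ge0$, and $\|\bar X-\bar Z\|_2\le C\sqrt\delta$. It follows that $M=\E[U(\bar X)U(\bar X)^\top]+\mathcal O(\sqrt\delta)$. For small $\delta_0$ we get $y^\top My\ge c|y|^2$ for all $y$, so $\lambda_M\ge c$ and $|M^{-1}|\le C$.

The generator of the joint process is $\mathcal L=-\V'(x)\partial_x+\sigma\partial_x^2+\delta^{-1}(x-z)\partial_z$. We have $\E[\mathcal Lf(\bar X,\bar Z)]=0$ for smooth $f$ with polynomially bounded derivatives. The choices $f=\epl\chi(x/\epl)U(z)$ and $f=\epl^2\psi(x/\epl)v'(x)U(z)$ yield
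\begin{align*}
\E[\epl^{-1}p'\,U(\bar Z)]&=\alpha\E[\chi'\,v'(\bar X)U(\bar Z)]+\mathcal O(\epl/\sqrt\delta),\\
\E[(1+\chi'-K)v'(\bar X)U(\bar Z)]&=\mathcal O(\epl).
\end{align*}
Therefore $\E[U(\bar Z)\V'(\bar X)]=K\alpha\E[U(\bar Z)v'(\bar X)]+\mathcal O(\epl/\sqrt\delta)=MA+\mathcal O(\epl/\sqrt\delta)$.
\end{proof}

From here on $\epl$ and $\delta$ are fixed. The random variables $\omega_i=1+\sup_{i\le t\le i+1}|W_t-W_i|$, $i\ge0$, are i.i.d.\ with Gaussian tails, and they control the data pathwise.

\begin{lemma} \label{lem:envelope}
There exist $C,c>0$, independent of $x_0$, such that for all integers $j\ge0$ and $t\in[j,j+1]$
\[
1+|X_t|+|Z_t|+|Z_t'|\le R_j:=C(1+|x_0|)\max_{0\le i\le j}e^{-c(j-i)}\omega_i.
\]
In particular, $\sup_j\|R_j\|_r\le C_r(1+|x_0|)$ for all $1\le r<\infty$.
\end{lemma}
\begin{proof}
Choose $\mu,L_0>0$ such that $x\V'(x)\ge\mu x^2$ for $|x|\ge L_0$, and let $L=L_0+|x_0|$. If $|X_t|>L$, let $s$ be the last time before $t$ at which $|X_s|=L$. Integrating the equation for $e^{\mu u}X_u$ over $[s,t]$ gives
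\[
|X_t|\le L+\sqrt{2\sigma}\,\Big|\int_s^te^{-\mu(t-u)}\dd W_u\Big|\le L+C\sum_{i\le j}e^{-\mu(j-i)}\omega_i.
\]
In the second step we split the integral at the integers and integrate by parts. This proves the bound on $X$ with any $c<\mu$. Taking also $c<1/\delta$, the bounds on $Z$ and $Z'$ follow from \eqref{eq:filter}.
\end{proof}

Next we estimate ergodic averages by Gordin's martingale approximation \cite{Gor69}, which avoids the hypoelliptic Poisson problem. We use \cite[Theorem 4.4]{MSH02}: since $\V$ is smooth and $-x\V'(x)\le C-cx^2$, for every integer $l\ge1$ there are $C,c>0$ such that
\begin{equation} \label{eq:ergodic}
|\E_xg(X_t)-\pi(g)|\le Ce^{-ct}(1+x^{2l})\qquad\text{for all measurable $g$ with }|g(x)|\le1+x^{2l}.
\end{equation}

\begin{lemma} \label{lem:averages}
Let $h(x,z)$ be a polynomial in $z$ whose coefficients are continuous functions of $x$ of polynomial growth, and suppose that $\E h(\bar X,\bar Z)=0$. Then, for $2\le r<\infty$ and $t\ge0$,
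\[
\Big\|\int_0^th(X_s,Z_s)\dd s\Big\|_r\le C_r\sqrt t.
\]
\end{lemma}
\begin{proof}
Write $h_t=h(X_t,Z_t)$. For $s\le t$ let $\Delta=(t-s)/2$ and $\tilde h_t=h(X_t,Z_t-e^{-\Delta/\delta}Z_{t-\Delta})$. By Lemma \ref{lem:envelope}, $\|h_t-\tilde h_t\|_r\le Ce^{-\Delta/\delta}$. The variable $\tilde h_t$ depends only on the path on $[t-\Delta,t]$, and
\[
\E[\tilde h_t\mid\mathcal F_{t-\Delta}]=g_\Delta(X_{t-\Delta}),\qquad g_\Delta(x)=\E_xh(X_\Delta,Z_\Delta).
\]
By Lemma \ref{lem:envelope}, $g_\Delta$ has polynomial growth, uniformly in $\Delta$. The same truncation applied to the stationary process shows that $|\pi(g_\Delta)|\le Ce^{-\Delta/\delta}$. Applying \eqref{eq:ergodic} on $[s,t-\Delta]$ we obtain $\|\E[h_t\mid\mathcal F_s]\|_r\le Ce^{-c(t-s)}$.

Hence the variables $\psi_j=\int_j^\infty\E[h_t\mid\mathcal F_j]\dd t$ are bounded in $L^r$, and $\int_j^{j+1}h_t\dd t+\psi_{j+1}-\psi_j$ are martingale differences bounded in $L^r$. Burkholder's inequality gives the claim for integer $t$. The integral over $[\lfloor t\rfloor,t]$ has norm at most $C(t-\lfloor t\rfloor)\le C\sqrt t$.
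\end{proof}

We can now reduce the long-time behavior to two bounds on $\Psi$.

\begin{lemma} \label{lem:longtime}
If $\lambda_M>0$, then $\hA_T\to A^\epl$ a.s. Let $q\ge1$ and suppose in addition that:
\begin{enumerate}
\item[(H1)] there is $q'>q$ such that $\Psi(0,T)\in L^{q'}$ for all $T$;
\item[(H2)] for every $1\le r<\infty$ there are $s_0,C\ge0$ such that $\E\Psi(s_0,T)^r\le C(1+T)^C$ for all $T\ge s_0$.
\end{enumerate}
Then $\|\hA_T-A^\epl\|_q\to0$, with rate $\mathcal O(T^{-1/2})$ if $\gamma\lambda_M>1/2$.
\end{lemma}
\begin{proof}
Let $S_t=\int_0^t(H_s-M)\dd s$ and $J=J^{A^\epl}$. By \eqref{eq:mean} the drift of $J$ is centered. Lemma \ref{lem:averages} and the Burkholder--Davis--Gundy inequality then give
\begin{equation} \label{eq:SJ}
\|S_t\|_r+\|J_t\|_r\le C_r\sqrt t\qquad\text{for all }2\le r<\infty.
\end{equation}
On $[j,j+1]$, both $|H|$ and the oscillations of $S$ and $J$ are at most $CR_j^{2m}$. For $J$ this is seen by integrating $U(Z)\dd X$ by parts. Consider the inequalities
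\begin{equation} \label{eq:good}
|S_t|+|J_t|\le t^{2/3},\qquad|H_t|\le t^{1/6},\qquad\eta_t|S_t|\le1/2.
\end{equation}
By Markov's inequality, they fail somewhere in $[j,j+1]$ with probability $\mathcal O(j^{-r})$ for every $r$. Hence the smallest integer $\tau\ge1$ such that \eqref{eq:good} holds for all $t\ge\tau$ has moments of all orders.

If $y'=-\eta Hy$, then $\tilde y=(I+\eta S)y$ satisfies
\[
\tilde y'=-\eta M\tilde y+(\eta'S+\eta^2MS-\eta^2SH)y.
\]
For $t\ge\tau$ the norms of $y$ and $\tilde y$ are comparable, and the last term is bounded by $Ct^{-7/6}|\tilde y|$. Fix $0<\rho<\gamma\lambda_M$. The solution operator of $\tilde y'=-\eta M\tilde y$ is $\exp(-\gamma M\log(\eta_s/\eta_t))$, and has norm at most $C(\eta_t/\eta_s)^\rho$. Since $t^{-7/6}$ is integrable at infinity, Gr\"onwall's inequality gives $|\Phi_{s,t}|\le C(\eta_t/\eta_s)^\rho$ for $\tau\le s\le t$, with a deterministic constant. Consequently
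\[
\Gamma:=\sup_{0\le s\le t}(\eta_s/\eta_t)^\rho|\Phi_{s,t}|\le C\tau^\rho\Psi(0,\tau)<\infty\quad\text{a.s.},
\]
and \eqref{eq:duhamel} yields
\begin{equation} \label{eq:error}
|\hA_T-A^\epl|\le\eta_T|J_T|+C\Gamma T^{-\rho}\Big(1+\int_0^T(1+t)^{\rho-2}(1+|H_t|)|J_t|\dd t\Big).
\end{equation}
By \eqref{eq:good} the right-hand side tends to zero a.s.

Now assume (H1) and (H2). Given $r\ge1$, take $s_0$ from (H2) for the exponent $2r$. Then
\[
\E\big[\tau^{\rho r}\Psi(s_0,\tau\vee s_0)^r\big]\le\sum_{j\ge1}j^{\rho r}\big(\E\Psi(s_0,j\vee s_0)^{2r}\big)^{1/2}\Prob(\tau=j)^{1/2}<\infty.
\]
We have $\Psi(0,\tau)\le\Psi(0,s_0)\Psi(s_0,\tau\vee s_0)$. By (H1) and H\"older's inequality with $r$ large, $\Gamma\in L^{q''}$ for some $q''>q$. Applying H\"older's inequality and \eqref{eq:SJ} in \eqref{eq:error}, we find
\[
\|\hA_T-A^\epl\|_q\le CT^{-1/2}+CT^{-\rho}\Big(1+\int_0^T(1+t)^{\rho-3/2}\dd t\Big).
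\]
This tends to zero, and it is $\mathcal O(T^{-1/2})$ if $\rho>1/2$.
\end{proof}

Finally, by Girsanov's theorem and It\^o's formula, the law of $X$ on $\mathcal C^0([0,T])$ has density
\begin{equation} \label{eq:girsanov}
D(x)=\exp\Big(-\frac{\V(x_T)-\V(x_0)}{2\sigma}-\int_0^T\Big(\frac{\V'(x_t)^2}{4\sigma}-\frac{\V''(x_t)}2\Big)\dd t\Big)
\end{equation}
with respect to the law of $x_0+\sqrt{2\sigma}W$. The potential $\V$ is bounded below, and the integrand equals $\frac{\alpha^2}{4\sigma}x_t^{2n}+\mathcal O(1+|x_t|^{2n-1})$. Therefore
\begin{equation} \label{eq:expmoment}
\E\exp\Big(\theta\int_0^TX_t^{2n}\dd t\Big)\le C_\theta e^{C_\theta T}\qquad\text{for all }T\ge0\text{ and }0<\theta<\frac{\alpha^2}{4\sigma}.
\end{equation}

\subsection{Upper bounds} \label{sec:upper}

We first consider $m=n$. The constant $\kappa_n$ comes from the following deterministic inequality, which we prove by means of a storage function in the sense of \cite{Wil72}. The strict inequality for $\Lambda$ is what settles the endpoint $q=q_*$.

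\begin{lemma} \label{lem:storage}
There exists $\Lambda<\gamma/(\beta\kappa_n)$ such that, for every $T>0$ and every continuous path $x$ with filtered version $z$,
\[
\int_0^T\eta_t(z_t^nx_t^n)_-\dd t\le\Lambda\int_0^Tx_t^{2n}\dd t.
\]
\end{lemma}
\begin{proof}
The function $g(d)=\max_{u\in\R}(d(u-1)-u^{2n})$ is convex. For $d=d_n$ the maximum is attained at $u=2n/(2n-1)$ and equals zero. Let $g_1=g(d_n+1)>0$, so that $g(d_n+b)\le bg_1$ for $b\in[0,1]$. Define
\[
b_t=e^{-2ng_1t/\delta},\qquad E_t=\frac\delta{2n}(d_n+b_t)z_t^{2n}.
\]
By \eqref{eq:filter}, $E'=-g_1bz^{2n}+(d_n+b)z^{2n-1}(x-z)$. We claim that
\begin{equation} \label{eq:dissipation}
E_t'+\kappa(d_n+b_t)(z_t^nx_t^n)_-\le x_t^{2n}.
\end{equation}
This is clear if $z_t=0$. If $x_t=uz_t$ with $u\ge0$, it follows from $g(d_n+b_t)\le b_tg_1$. If $x_t=-uz_t$ with $u>0$, the left-hand side is at most
\[
z_t^{2n}\big(\kappa(d_n+b_t)u^n-(d_n+b_t)(1+u)\big)\le z_t^{2n}u^{2n}
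\]
by \eqref{eq:kappa}. This proves the claim.

Since $E_0=0\le E_T$, integrating \eqref{eq:dissipation} gives the lemma with $\Lambda=\sup_{t\ge0}\eta_t/\kappa(d_n+b_t)$. This ratio is continuous and vanishes at infinity, so the supremum is attained. As $\kappa$ is strictly increasing, $\Lambda<\eta_0/\kappa_n$.
\end{proof}

\begin{lemma} \label{lem:matched}
Conditions (H1) and (H2) hold in cases (a2) and (a3) of Theorem \ref{thm:fixed}.
\end{lemma}
\begin{proof}
By Jensen's inequality and Fubini's theorem, every nonincreasing function $a\ge0$ satisfies
\begin{equation} \label{eq:jensen}
\int_0^Ta(t)Z_t^{2n}\dd t\le\int_0^Ta(t)X_t^{2n}\dd t.
\end{equation}
We start with (H2). Let $\theta=\alpha^2/(8\sigma)$ and suppose also that $a\le\theta$. Then $a=\int_0^\theta\mathbf 1_{[0,t_u]}\dd u$ a.e.\ on $[0,T]$, where $t_u$ is the length of $\{t\le T:a(t)>u\}$. The map $F\mapsto\log\E e^F$ is convex, so \eqref{eq:expmoment} implies
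\begin{equation} \label{eq:weighted}
\log\E\exp\Big(\int_0^TaX^{2n}\dd t\Big)\le\frac1\theta\int_0^\theta C(1+t_u)\dd u\le C+C\int_0^Ta\dd t.
\end{equation}
Since $|H|\le C(1+X^{2n}+Z^{2n})$, inequality \eqref{eq:jensen} gives
\[
\log\Psi(s_0,T)\le C_1\int_0^T\min(\eta_t,\eta_{s_0})(1+X_t^{2n})\dd t,
\]
with $C_1$ independent of $s_0$ and $T$. Choose $s_0$ such that $rC_1\eta_{s_0}\le\theta$. Then (H2) follows from \eqref{eq:weighted}, because $\int_0^T\eta_t\dd t=\gamma\log(1+T/\beta)$.

We turn to (H1) in case (a3). For all $y\in\R^N$,
\[
-y^\top H_ty\le\big(|\ell|^2(Z_t^nX_t^n)_-+C(1+|X_t|+|Z_t|)^{2n-1}\big)|y|^2.
\]
By Lemma \ref{lem:storage}, Young's inequality and \eqref{eq:jensen}, for every $\nu>0$ we have
\[
\log\Psi(0,T)\le(|\ell|^2\Lambda+\nu)\int_0^TX_t^{2n}\dd t+C_\nu T.
\]
Since $q_*|\ell|^2\Lambda<\alpha^2/(4\sigma)$, estimate \eqref{eq:expmoment} gives $\Psi(0,T)\in L^{q'}$ for some $q'>q_*$ independent of $T$.

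In case (a2) we have $U(X)-U(Z)=\ell(X-Z)$. The inequality $-ab\le(a-b)^2/4$, applied to $y^\top U(X)$ and $y^\top U(Z)$, gives
\[
\log\Psi(0,T)\le\frac{\gamma|\ell|^2}{4\beta}\int_0^T(X_t-Z_t)^2\dd t.
\]
Here $X_t$ differs from $\sqrt{2\sigma}\int_0^te^{-\alpha(t-s)}\dd W_s$ by a uniformly bounded process. Thus $X-Z$ differs by a bounded process from a centered Gaussian process $\mathcal G$, obtained from $\sqrt{2\sigma}\dd W$ through the transfer function
\[
k\mapsto\frac{\mathrm i\delta k}{(1+\mathrm i\delta k)(\alpha+\mathrm ik)}.
\]
Its modulus is at most $\delta$, so the covariance operator of $\mathcal G$ on $L^2(0,T)$ has norm at most $2\sigma\delta^2$. Diagonalizing this trace class operator shows that $\E\exp(\vartheta\int_0^T\mathcal G_t^2\dd t)<\infty$ for $\vartheta<1/(4\sigma\delta^2)$. Hence $\Psi(0,T)\in L^{q'}$ for all $q'<\beta/(\sigma\gamma|\ell|^2\delta^2)$.
\end{proof}

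For even $m$ the matrix $H$ has degree $2m>2n$, and \eqref{eq:expmoment} is of no help. For monomials, however, the eigenvalue $U(z)^\top U(x)=\sum_{j=0}^m(zx)^j$ is positive. Positivity alone does not control a time-dependent system which is far from symmetric. We also use that, after rescaling the coordinates by powers of $z$, all the matrices $U(z)U(x)^\top$ dissipate one common norm.

\begin{lemma} \label{lem:parity}
Let $U$ be the monomial basis with $m\ge2$ even, and let $\theta=2m/(m+1)<2$. Let $x$ be continuous and $z$ be $\mathcal C^1$ on an interval $[s,t]\subset[0,\infty)$ of length at most one, with $1+|x|+|z|+|z'|\le R$. Then every solution of $y'=-\eta U(z)U(x)^\top y$ satisfies
\[
|y(t)|\le e^{CR^\theta}|y(s)|,
\]
where $C$ depends only on $m$ and $\eta_0$.
\end{lemma}
\begin{proof}
We index coordinates by $0,\dots,m$. As $m$ is even, $S(\zeta)=\sum_{j=0}^m\zeta^j$ is positive on $\R$, and $B=\sup_{\zeta\in\R}\sum_{j=1}^m|\zeta|^j/S(\zeta)$ is finite. Define the norm
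\[
|f|_*=\max\big(|f_0|,\;B\max_j|f_j-f_0|\big).
\]
For any continuous real function $\zeta$, this norm is nonincreasing along the system
\begin{equation} \label{eq:model}
f_j'=-\eta\sum_{l=0}^m\zeta^lf_l=-\eta\Big(S(\zeta)f_0+\sum_{l=1}^m\zeta^l(f_l-f_0)\Big),\qquad j=0,\dots,m.
\end{equation}
Indeed, the differences $f_j-f_0$ are constant, and $f_0f_0'\le0$ whenever $|f_0|\ge B\max_j|f_j-f_0|$.

Let $r=R^{1-\theta}\le1$, and set $\nu=\max_j\max(|z|,r)^{-j}|y_j|$. Divide $[s,t]$ into at most $2R^\theta$ intervals $\mathcal I$ of length $|\mathcal I|\le r/R=R^{-\theta}$. On each of them $z$ varies by at most $r$, so one of the following two cases occurs.

\emph{Case 1: $|z|\ge r$ on $\mathcal I$.} The functions $f_j=z^{-j}y_j$ solve \eqref{eq:model} with $\zeta=zx$, up to the additional term $-j(z'/z)f_j$. We have $\int_{\mathcal I}|z'/z|\le1$. By variation of constants and Gr\"onwall's inequality, $|f|_*$ grows on $\mathcal I$ by at most a constant factor. So does $\nu=\max_j|f_j|$.

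\emph{Case 2: $|z|\le2r$ on $\mathcal I$.} The functions $f_j=r^{-j}y_j$ solve $f_j'=-\eta(z/r)^j\sum_l(rx)^lf_l$. The coefficients are bounded by $C(rR)^m=CR^\theta$, and $\nu$ is comparable to $\max_j|f_j|$. Hence $\nu$ grows on $\mathcal I$ by at most $C\exp(CR^\theta|\mathcal I|)$.

Multiplying these factors gives $\nu(t)\le e^{CR^\theta}\nu(s)$. Since $cR^{-m}|y|\le\nu\le R^m|y|$, the lemma follows.
\end{proof}

\begin{lemma} \label{lem:even}
Conditions (H1) and (H2) hold in case (a1) of Theorem \ref{thm:fixed}.
\end{lemma}
\begin{proof}
Let $\theta=2m/(m+1)$ and $g_j(R)=\min(R^\theta,R^{2m}/(1+j))$. Lemma \ref{lem:parity} and the bound $\eta_t|H_t|\le CR_j^{2m}/(1+j)$ on $[j,j+1]$ show that $\log\Psi(j,j+1)\le Cg_j(R_j)$.

The function $g_j(R)$ is increasing in $R$ and nonincreasing in $j$. It satisfies $g_j(aR)\le a^\theta g_j(R)$ for $a\le1$ and $g_j(aR)\le a^{2m}g_j(R)$ for $a\ge1$. The definition of $R_j$ thus gives $g_j(R_j)\le C\sum_{i\le j}e^{-c\theta(j-i)}g_i(\omega_i)$. Summing over $j$,
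\[
\log\Psi(0,T)\le C\sum_{0\le i\le T}g_i(\omega_i).
\]
The summands are independent. Using $e^a\le1+ae^a$, we obtain for every $r\ge1$
\[
\E\Psi(0,T)^r\le\prod_{0\le i\le T}\Big(1+\frac{Cr}{1+i}\E\big[\omega_0^{2m}e^{Cr\omega_0^\theta}\big]\Big)\le C_r(1+T)^{C_r}.
\]
The expectation in the product is finite because $\theta<2$. This proves both conditions.
\end{proof}

\subsection{Lower bounds} \label{sec:lower}

A large solution operator does not by itself make the estimator large, since the terms in \eqref{eq:duhamel} could cancel. We exclude this by considering $m+2$ small modifications of each path. An interpolation argument shows that at least one of them is amplified, whatever the value of the estimator when the unstable phase begins.

\begin{lemma} \label{lem:lower}
Let $m\ge3$ be odd and $0<s<T$. Let $\varphi$ be Lipschitz on $[0,T]$ with $\varphi(0)=0$, let $\zeta$ be its filtered version, and suppose that $\zeta\varphi<0$ on $[s,T]$. Set
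\[
G=|\ell|^2\int_s^T\eta_t|\zeta(t)\varphi(t)|^m\dd t,\qquad\mathcal J=\frac{\alpha^2}{4\sigma}\int_0^T\varphi(t)^{2n}\dd t.
\]
Then there is $C>0$ such that for all large $R$
\[
\Prob\Big(|\hA_T|\ge\exp\big(GR^{2m}-CR^{2m-1/2}\big)\Big)\ge\exp\big(-\mathcal JR^{2n}-CR^{2m-1/2}\big).
\]
In particular, $\E|\hA_T|^q=\infty$ if $m>n$ and $q>0$, or if $m=n$ and $q>\mathcal J/G$.
\end{lemma}
\begin{proof}
Let $L=R^{-1/2}$ and $s'=s+R^{-2m-1/2}$. Let $\chi$ be the continuous function which equals $0$ on $[0,s]$, equals $1$ on $[s',T]$, and is linear in between. Let $\mathcal B$ be the set of continuous paths $b$ with $b(0)=0$ and $\sup_{[0,T]}|b|\le1/R$. For $b\in\mathcal B$ and $k\in\{0,\dots,m+1\}$ we evaluate the estimator along
\begin{equation} \label{eq:paths}
x=x_0+R\varphi+kL\chi+b.
\end{equation}
All constants below are uniform in $R$, $b$ and $k$. We first show that for every $b\in\mathcal B$ there is $k$ such that
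\begin{equation} \label{eq:large}
|\hA_T|\ge\exp\big(GR^{2m}-CR^{2m-1/2}\big).
\end{equation}

\emph{Step 1: an auxiliary polynomial.} The filtered path satisfies $z=R\zeta+\mathcal O(1)$ and $z'=\mathcal O(R)$. Hence
\[
w_t=\eta_tU(z_t)=\eta_tR^m\zeta(t)^m\ell+\mathcal O(R^{m-1}),\qquad w_t'=\mathcal O(R^m).
\]
With $Y$ as in \eqref{eq:pathwise}, define the polynomial $P_t(y)=U(y)^\top(Y_t-w_ty)$ in the variable $y\in\R$. Equation \eqref{eq:pathwise} gives
\begin{equation} \label{eq:P}
\partial_tP_t(y)=-U(y)^\top w_t\,P_t(x_t)+U(y)^\top w_t'\,(x_t-y).
\end{equation}
For $t\in[s,T]$ this polynomial has degree $m+1$. Its leading coefficient $-\ell^\top w_t$ does not depend on $Y_t$, and has modulus at least $cR^m$. For $i=0,\dots,m+1$ set
\[
y_i(t)=x_0+R\varphi(t)+iL,\qquad f_i(t)=P_t(y_i(t)),\qquad F(t)=\max_i|f_i(t)|.
\]
The finite difference of order $m+1$ of the sequence $(f_i)$ is $-(m+1)!\,L^{m+1}\ell^\top w_t$. Therefore, for large $R$,
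\begin{equation} \label{eq:Flower}
F(t)\ge cR^{(m-1)/2}\ge1,\qquad t\in[s,T].
\end{equation}
Moreover, Lagrange interpolation at the nodes $y_i$ gives
\begin{equation} \label{eq:interpolation}
|P_t(y)|+L|\partial_yP_t(y)|\le CF(t)\qquad\text{for }y\in[y_0(t)-L,\,y_{m+1}(t)+L],
\end{equation}
and this interval contains $x_t$.

Let $\lambda(t)=|\ell|^2\eta_t|\zeta(t)\varphi(t)|^m$, which is bounded below by a positive constant on $[s,T]$. As $m$ is odd and $\zeta\varphi<0$, we have $-U(y_i)^\top w=R^{2m}\lambda+\mathcal O(R^{2m-1})$. At $y=y_i$ the last term in \eqref{eq:P} is $\mathcal O(R^{2m}L)$. The motion of the node contributes $R\varphi'\partial_yP_t(y_i)=\mathcal O(R^{3/2})F$ to $f_i'$. Using \eqref{eq:Flower} and \eqref{eq:interpolation}, we conclude that for a.e.\ $t\in[s,T]$
\begin{equation} \label{eq:fi}
f_i'=R^{2m}\lambda P_t(x_t)+\mathcal O(R^{2m-1/2})F.
\end{equation}

\emph{Step 2: exponential growth.} The paths \eqref{eq:paths} with the same $b$ coincide on $[0,s]$, so the numbers $f_i(s)$ do not depend on $k$. Choose $k$ such that $|f_k(s)|=F(s)$. We assume that $f_k(s)>0$, the other case being symmetric.

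On $[s,s']$ we have $|f_i'|\le CR^{2m}F$ by \eqref{eq:interpolation} and \eqref{eq:fi}. Gr\"onwall's inequality gives $|f_i(s')-f_i(s)|\le CR^{-1/2}F(s)$, and so $F(s')<2f_k(s')$ for large $R$.

On $[s',T]$ we have $|x_t-y_k(t)|\le1/R$, so $P_t(x_t)=f_k+\mathcal O(R^{-1/2})F$ by \eqref{eq:interpolation}. Hence
\[
f_i'=R^{2m}\lambda f_k+\mathcal O(R^{2m-1/2})F,\qquad i=0,\dots,m+1.
\]
As long as $F<2f_k$, it follows that $(2f_k\pm f_i)'\ge(R^{2m}\lambda-CR^{2m-1/2})f_k>0$ for all $i$. Thus the inequality $F<2f_k$ persists up to time $T$, and $(\log f_k)'\ge R^{2m}\lambda-CR^{2m-1/2}$ on $[s',T]$. By \eqref{eq:Flower} we have $f_k(s')\ge1/2$, and we obtain
\[
f_k(T)\ge\exp\big(GR^{2m}-CR^{2m-1/2}\big).
\]
On the other hand,
\[
f_k(T)=U(y_k(T))^\top\big(\hA_T+w_T(x_T-y_k(T))\big)\le CR^m(|\hA_T|+R^m).
\]
This proves \eqref{eq:large}.

\emph{Step 3: the probability of these paths.} Let $\mathbb W$ be the law of $\sqrt{2\sigma}W$. The Brownian small ball estimate gives $\mathbb W(\mathcal B)\ge e^{-CR^2}$. Let $\mathcal B_k$ be the closed set of those $b\in\mathcal B$ for which \eqref{eq:large} holds with index $k$. These sets cover $\mathcal B$, so $\mathbb W(\mathcal B_k)\ge e^{-CR^2}/(m+2)$ for some $k$.

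The shift $g=R\varphi+kL\chi$ satisfies
\[
\int_0^Tg'(t)^2\dd t\le CR^2+\frac{CL^2}{s'-s}\le CR^{2m-1/2}.
\]
By the Cameron--Martin formula and the Cauchy--Schwarz inequality,
\[
\mathbb W(g+\mathcal B_k)\ge\mathbb W(\mathcal B_k)^2\exp\Big(-\frac1{2\sigma}\int_0^Tg'(t)^2\dd t\Big)\ge\exp\big(-CR^{2m-1/2}\big).
\]
Finally, on the paths \eqref{eq:paths} the density \eqref{eq:girsanov} is at least $\exp(-\mathcal JR^{2n}-CR^{2n-1}-CR^{n+1})$. Both $2n-1$ and $n+1$ are at most $2m-1$, which gives the stated probability. The claim on the moments follows by letting $R\to\infty$.
\end{proof}

\subsection{Proof of the main theorems}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
In cases (a1)--(a3), conditions (H1) and (H2) hold by Lemmas \ref{lem:matched} and \ref{lem:even}. By \eqref{eq:duhamel} with $a=0$ and Lemma \ref{lem:envelope}, $|\hA_T|$ is bounded by $\Psi(0,T)$ times a random variable with moments of all orders. Hence (H1) implies (a). Part (b) is Lemma \ref{lem:longtime}.

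For (c) and (d) it remains to choose the profile in Lemma \ref{lem:lower}. Let $u>0$ attain the minimum defining $\kappa_n$, let $\nu=2n/(2n-1)$, and for $s>0$ set
\[
\varphi(t)=\begin{cases}B\,e^{-(s-t)/((2n-1)\delta)},&0\le t<s,\\ -u\,e^{-(1+u)(t-s)/\delta},&t\ge s,\end{cases}
\qquad B=\frac\nu{1-e^{-\nu s/\delta}}.
\]
Then $\zeta(s)=1$ and $\zeta(t)=e^{-(1+u)(t-s)/\delta}$ for $t\ge s$, so that $\zeta\varphi<0$ on $[s,\infty)$.

This profile is not Lipschitz. However, for fixed $T>s$ it is the bounded a.e.\ limit of Lipschitz functions which vanish at $0$ and agree with $\varphi$ on $[s,T]$. Their filtered versions converge uniformly to $\zeta$. They therefore eventually satisfy the hypotheses of Lemma \ref{lem:lower}, and their values of $G$ and $\mathcal J$ converge to those of $\varphi$. Taking $s=T/2$ proves (d).

Now let $m=n\ge3$ and $\mu=\delta/(2n(1+u))\le\delta$. Since $\nu^{2n-1}=d_n/(2n)$ and $\nu\ge1$, we have
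\[
\int_0^s\varphi^{2n}\dd t=\delta B^{2n-1}\le\mu d_n(1+u)\big(1-e^{-s/\delta}\big)^{1-2n},\qquad\int_s^\infty\varphi^{2n}\dd t=\mu u^{2n}.
\]
As $\eta$ is convex and decreasing, Jensen's inequality gives
\[
\int_s^\infty\eta_t|\zeta\varphi|^n\dd t=u^n\int_s^\infty\eta_te^{-(t-s)/\mu}\dd t\ge\mu u^n\eta_{s+\delta}.
\]
Recalling that $u^{2n}+d_n(1+u)=\kappa_nu^n$, we obtain
\[
\lim_{T\to\infty}\frac{\mathcal J}G\le q_*\Big(1+\frac{s+\delta}\beta\Big)\big(1-e^{-s/\delta}\big)^{1-2n}.
\]
If $q>\Theta(\delta)q_*$, we can thus choose $s$ such that $q>\mathcal J/G$ for all large $T$. This proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For small $\epl$ we have $\epl^2\le\delta\le\delta_0$. Lemma \ref{lem:bias} gives $\lambda_M>0$ and $|A^\epl-A|\le C\epl^{1-\xi/2}\to0$. Theorem \ref{thm:fixed}(b) then yields the almost sure convergence, part (i), and the sufficiency in (iii). It also yields (ii), since (a2) holds once $\delta$ is small. If $m=n\ge3$ and $q>q_*$, then $q>\Theta(\delta)q_*$ for small $\epl$, and Theorem \ref{thm:fixed}(c) gives the necessity in (iii). Part (iv) follows from Theorem \ref{thm:fixed}(d).
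\end{proof}

\section{Examples} \label{sec:examples}

We now evaluate the results in three cases modeled on \cite{HiZ24}. The numbers come from \eqref{eq:kappa} and \eqref{eq:qstar}, and involve no simulation. For $n=3$ we have $d_3=6^6/5^5$, the minimum in \eqref{eq:kappa} is attained at $u\simeq1.79$, and $\kappa_3\simeq12.998$.

\subsection{One-dimensional drift coefficient}

Let $v(x)=x^4/4$, $U=v'$ and $\delta=\epl^\xi$ with $\xi\in(0,2)$. The conclusion of \cite[Theorem 4.2]{HiZ24} holds on the real line if and only if
\[
\frac\gamma\beta\le\frac{\kappa_3\alpha^2}{8\sigma}\simeq1.62\,\frac{\alpha^2}\sigma.
\]
On the torus, \cite[Assumptions 4.1]{HiZ24} ask that $\gamma$ be large and leave $\beta$ free. On the line, $\beta$ must grow in proportion to $\gamma$.

\subsection{Multidimensional drift coefficient}

The experiment in \cite[Section 5.2]{HiZ24} has $v'(x)=x^3-2x$, $U(x)=(x^3,-x)^\top$, $\alpha=1$, $\sigma=1/2$, $\delta=1$ and $\gamma=\beta=10$. Here $q_*\simeq6.5$, and the choice $s=4$ gives $\Theta(1)<1.65$. With the exponential filter, the estimator \eqref{eq:estimator} therefore has a finite sixth moment at all times and an infinite eleventh moment at large times. If $\gamma$ is raised to $60$, its second moment is infinite at all large times.

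\subsection{Learning the drift function}

Consider a quartic potential and the first $N$ monomials, with any $\epl,\delta,\gamma,\beta>0$. For $N=4$ the moments of high order are infinite at large times. For $N=5,7,9,\dots$ all moments are finite. For $N=6,8,10,\dots$ the estimator does not even have a mean. For the quadratic potential of \cite[Section 5.1]{HiZ24}, the mean already fails to exist with the basis $1,x,x^2,x^3$. Whenever $\lambda_M>0$, almost every trajectory of the estimator nevertheless converges, so the convergence of a single run gives no warning.

\section{Conclusion} \label{sec:conclusion}

We have determined how far the mean square theory of SGDCT with filtered data extends to the real line, for polynomial potentials, monomial bases, and the exponential filter of width $\epl^\xi$. The obstruction comes from rare excursions in which the trajectory and its filtered version are large and of opposite sign. In this setting there are two ways to retain convergence in $L^q$ for a nonlinear drift. One is to use an odd number of monomials. The other is to match the degree of the drift and keep $q\gamma/\beta\le\kappa_n\alpha^2/(4\sigma)$.

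Several questions remain. For a fixed filter width and $m=n\ge3$, we locate the critical exponent only within $[q_*,\Theta(\delta)q_*]$. Lemma \ref{lem:parity} uses that $U(z)^\top U(x)$ is a positive function of $zx$, so it does not cover other bases of even degree, such as orthogonal polynomials. Finally, we have not treated the moving average filter, time discretizations, or processes in higher dimension.

\end{document}
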